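# A Sharp Inverse-Square Rate for Hu's Method on Regular Semi-Infinite Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu's method for semi-infinite linear programming alternates a step along the objective vector with a projection on a most violated constraint. This paper determines how much can be gained by choosing the step lengths. We assume a global error bound and a regularity condition which, for semialgebraic data, holds for almost every objective whose maximum is attained. A step rule tapered to a prescribed number $N$ of iterations then gives error $O(N^{-2})$ in both objective value and feasibility. The exponent 2 cannot be improved. On an explicit regular problem in three variables, started anywhere in an open half-space, no nonnegative step lengths do better. For steps below a fixed threshold and an open set of starting points, the same is true for almost every matrix in an open class of educational testing problems of each order $n\ge3$. Under a Hölder form of the regularity condition with exponent $\beta\in(1/2,1]$, the sharp rate is $N^{-2\beta}$.

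**Key words:** Semi-infinite linear programming, rate of convergence, lower bound, educational testing problem.

## 1. Introduction

We consider the semi-infinite linear program

$$\begin{array}{lll}\text{(SIP)}&\text{maximize}&c^Tx\\&\text{subject to}&a(u)^Tx-b(u)\le0\quad\text{for all }u\in U,\end{array}$$

where $x\in R^n$, $c\ne0$, the functions $a$ and $b$ are bounded on $U$, and $a$ does not vanish.

The method of Hu (1996) moves from $x^k$ to $x^k+\lambda_kc$ and then projects on one nearly most violated constraint. Hu proved convergence under a global error bound, but gave no rate for the objective value. In Hu's experiment on the educational testing problem (Fletcher, 1981), the fastest rule used long steps at first and much shorter steps later. That rule violates the step length condition of the convergence theorem. We ask how much such rules can gain.

For related subgradient and projection methods, the general guarantee under strong convexity or quadratic growth is an error of order $1/N$ after $N$ iterations (see, e.g., Nedić and Necoara (1019) and Johnstone and Moulin (2020)). Matching oracle lower bounds, such as that of Wang (2025), use problems whose dimension grows with $N$, so they do not determine the rate on a fixed problem. On generic semialgebraic functions, Davis and Jiang (2022) obtain nearly linear local convergence by a different method, which combines several subgradients in each step.

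We show that the sharp rate of Hu's method on regular problems is $N^{-2}$. A tapered step rule attains this rate when $N$ is prescribed (Theorem 1). Regularity is generic for solvable semialgebraic problems with a global error bound (Theorem 2). On one explicit regular problem, from a half-space of starting points, the rate cannot be beaten even by steps chosen with full knowledge of the problem (Theorem 3). For steps below a fixed threshold, the same obstruction occurs in educational testing problems with one active bound (Theorem 4). On those problems, every step sequence admitted by Hu's theorem leaves an error of order at least $1/N$.

Several tools come from earlier work. Following the projections of the iterates on an active manifold is a technique of Davis *et al.* (2021) and Bianchi *et al.* (2024), and our Lemma 2 adapts their estimates. Steps that decay linearly to zero were used by Zamani and Glineur (2023) and Defazio *et al.* (2023) to obtain last-iterate bounds of order $N^{-1/2}$. The potentials in our lower bounds are related to the Chetaev functions with which Josz and Lai (2022) prove instability of the constant-step subgradient method.

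## 2. Preliminaries

Let $S\ne\emptyset$ be the feasible region, $v^*$ the optimal value, and $d(x)$ the Euclidean distance from $x$ to $S$. Write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. The violation and the error of $x$ are

$$r(x)=\sup\{(a(u)^Tx-b(u))^+:u\in U\},\qquad E(x)=\max\{v^*-c^Tx,\ r(x)\}.$$

The function $r$ is convex, and is Lipschitz with constant $G=\sup_u\|a(u)\|$. The letters $C$ and $\kappa$ without subscripts denote positive constants that may change from line to line. They never depend on $k$ or $N$.

Hu's assumptions on the problem, the step lengths $\lambda_k>0$, and the subproblem tolerances $\epsilon_k$ are as follows.

CONDITION A. There is a constant $\tau$ such that $d(x)\le\tau r(x)$ for all $x$.

CONDITION B. $\sum\lambda_k=\infty$, $\sum\lambda_k^2<\infty$, $\lambda_i/\lambda_j\le j-i+1$ for $j\ge i$, and $\epsilon_k/\lambda_k\to0$.

Note that Condition B forces $\lambda_k\ge\lambda_1/k$. We assume it only where we say so.

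Given a $C^3$ manifold $M$ through a point $x^*$, let $P$ be the nearest point map on $M$, and let $\Pi_p$ be the orthogonal projection on the tangent space at $p\in M$. Near $x^*$ the map $P$ is of class $C^2$, and its derivative at $p\in M$ is $\Pi_p$. Put

$$w(x)=\|x-P(x)\|,\qquad\rho(x)=\|P(x)-x^*\|.$$

Let $0<\beta\le1$.

CONDITION C($\beta$). There are an optimal solution $x^*$, a $C^3$ manifold $M\subseteq S$ through $x^*$ (possibly a single point), and constants $\kappa_0,L_0>0$ such that, for all $x$ near $x^*$ and $p=P(x)$,

(C1) $c^T(x-p)\le L_0r(x)-\kappa_0w(x)$;

(C2) $v^*-c^Tp\ge\kappa_0\rho(x)^2$;

(C3) $\|\Pi_pa\|\le L_0w(x)^\beta$ for all $a\in\partial r(x)$.

We call (SIP) *regular* if Condition C(1) holds. Here (C1) is a strict complementarity condition and (C2) is a second-order condition. (C3) says that cuts generated near $M$ are nearly normal to $M$; for $\beta=1$ it is a Verdier condition.

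FACT 1. Assume Condition C($\beta$) and let $F(x)=v^*-c^Tx+L_0r(x)$. There is a $\kappa_1>0$ such that

$$(1+L_0)E(x)\ge F(x)\ge\kappa_1\min\{1,\|x-x^*\|^2\}\quad\text{for all }x.\tag{1}$$

In particular, $x^*$ is the only optimal solution. Moreover, $E\le C(w+\rho^2)$ near $x^*$.

Indeed, (C1) and (C2) give $F\ge\kappa_0(w+\rho^2)$ near $x^*$. Since $F$ is convex and $F(x^*)=0$, (1) follows. The last assertion follows from $r\le Gw$ and $\Pi_{x^*}c=0$.

FACT 2. Let $g_1,g_2\le r$ be convex $C^3$ functions near $x^*$ that vanish at $x^*$. Suppose that their gradients at $x^*$ are independent and that $c$ is a combination of these gradients with positive coefficients. Then (C1) holds for $M=\{g_1=g_2=0\}$.

To see this, let $p=P(x)$ and $\xi_i=\nabla g_i(p)^T(x-p)$. Since $x-p$ is normal to $M$, we have $|\xi_1|+|\xi_2|\ge\kappa w(x)$ and $c^T(x-p)=\nu_1\xi_1+\nu_2\xi_2$, where the $\nu_i$ are close to fixed positive numbers. By convexity, $\xi_i\le g_i(x)\le r(x)$. Now use $\xi_i=2\xi_i^+-|\xi_i|$.

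The basic idea for regular problems is this. With steps of length $\lambda$, the iterates zigzag at distance $O(\lambda)$ from $M$. This error can be removed quickly by shortening the steps. The zigzag can also displace the iterates along $M$ by an amount of order $\lambda$, which costs order $\lambda^2$ in objective value. In our examples this displacement always has the same direction, so no choice of steps can cancel it.

## 3. The Method with Tapered Steps

Let $0\le\alpha<1$, $\lambda_k\ge0$, and $0\le\epsilon_k\le\min\{\lambda_k,\lambda_k^2\}$.

THE METHOD.

Step 0. Choose $x^1\in R^n$ and let $k:=1$.

Step 1. Let $z^k:=x^k+\lambda_kc$. Find $u^k\in U$ such that $\theta_k:=a(u^k)^Tz^k-b(u^k)$ satisfies $\theta_k^+\ge r(z^k)-\epsilon_k$, and also $\theta_k\ge(1-\alpha)r(z^k)$ if $\theta_k>0$.

Step 2. Let $\mu_k:=\theta_k^+/\|a(u^k)\|^2$ and $x^{k+1}:=z^k-\mu_ka(u^k)$. Let $k:=k+1$ and go to Step 1. □

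Steps 1 and 2 of Hu (1996) produce an index as in our Step 1 with at most two inexact maximizations. We call the method *exact* if $u^k$ always maximizes $a(u)^Tz^k-b(u)$.

LEMMA 1. *For every $L_0\ge0$ there is a $C_0>0$ such that, for all $y\in S$ and all $k$,*

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\lambda_k\big(L_0r(x^k)-c^T(x^k-y)\big)+C_0\lambda_k^2.$$

*Proof.* Let $\delta=\|x^{k+1}-z^k\|$. Since $x^{k+1}$ is the projection of $z^k$ on a half-space containing $y$,

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2+2\lambda_kc^T(x^k-y)+\|c\|^2\lambda_k^2-\delta^2.$$

Also $r(x^k)\le r(z^k)+G\|c\|\lambda_k\le G\delta+\epsilon_k+G\|c\|\lambda_k$. Hence $2\lambda_kL_0r(x^k)\le\delta^2+C\lambda_k^2$, and the lemma follows. □

Under Condition C($\beta$), taking $y=x^*$ and $D_k=\|x^k-x^*\|^2$ gives

$$D_{k+1}\le D_k-2\kappa_1\lambda_k\min\{1,D_k\}+C_0\lambda_k^2.\tag{2}$$

Write $w_k=w(x^k)$ and $\rho_k=\rho(x^k)$.

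LEMMA 2. *Assume Conditions A and C($\beta$). There are constants $K>0$ and $0<R_0\le\min\{1,1/\kappa_0\}$ such that, if $\|x^k-x^*\|\le R_0$ and $0<\lambda_k\le R_0$, then*

*(a) $w_{k+1}\le\max\{w_k-\kappa_0\lambda_k/2,\ K\lambda_k\}$;*

*(b) $\rho_{k+1}\le(1-\kappa_0\lambda_k/2)\rho_k+K(w_k+\lambda_k)^{1+\beta}$.*

*Proof.* We omit the index $k$ and put $p=P(x^k)$. Lemma 1 with $y=p$, together with (C1), gives

$$w_{k+1}^2\le w^2-2\kappa_0\lambda w+C_0\lambda^2.$$

If $\kappa_0w\ge C_0\lambda$, then $w_{k+1}^2\le w(w-\kappa_0\lambda)$, and so $w_{k+1}\le w-\kappa_0\lambda/2$. Otherwise $w_{k+1}\le C\lambda$. This proves (a).

For (b), let $a=a(u^k)$. We have $\mu\|a\|\le d(z)\le C(w+\lambda)$. Suppose that $\mu>0$. Then

$$(1-\alpha)r(z)\le\theta\le\|a\|d(z)\le\tau\|a\|r(z).$$

Thus $\|a\|\ge(1-\alpha)/\tau$ and $\mu\le C(w+\lambda)$. For every $x$,

$$r(x)\ge\theta+a^T(x-z)\ge r(z)-\lambda^2+a^T(x-z).$$

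By the theorem of Brøndsted and Rockafellar (1965), there are $z'$ and $a'\in\partial r(z')$ with $\|z'-z\|\le\lambda$ and $\|a'-a\|\le\lambda$. Applying (C3) at $z'$ and using $\|\Pi_{P(z')}-\Pi_p\|\le C\lambda$, we obtain $\|\Pi_pa\|\le C(w+\lambda)^\beta$.

Hence, whether or not $\mu>0$, Taylor's formula at $p$ gives

$$\begin{aligned}P(x^{k+1})&=p+\Pi_p(x^{k+1}-p)+O((w+\lambda)^2)\\&=p+\lambda\Pi_pc+O((w+\lambda)^{1+\beta}).\end{aligned}\tag{3}$$

Since $\Pi_{x^*}c=0$, we have $\|\Pi_pc\|\le C\rho$. Parametrize $M$ by a $C^3$ chart $\varphi$ with $\varphi(0)=x^*$, and let $p=\varphi(t)$. Then $p-x^*=\varphi'(t)t+O(\rho^2)$, and $c^T\varphi$ has a critical point at $0$. Therefore, for small $R_0$,

$$(p-x^*)^T\Pi_pc=c^T\varphi'(t)t+O(\rho^3)=-2(v^*-c^Tp)+O(\rho^3)\le-\kappa_0\rho^2.$$

It follows that

$$\|p+\lambda\Pi_pc-x^*\|^2\le(1-2\kappa_0\lambda+C\lambda^2)\rho^2\le(1-\kappa_0\lambda/2)^2\rho^2.$$

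With (3), this proves (b). □

THEOREM 1. *Assume Conditions A and C($\beta$). Let $\{\gamma_k\}$ be positive and nondecreasing, with $\sum(\gamma_k/k)^2<\infty$ and $8/\kappa_0<\lim\gamma_k\le\infty$. For each $N$, run the method from the same arbitrary point $x^1$ with*

$$\lambda_k=\frac{\gamma_k}{k}\Big(1-\frac{k}{N+1}\Big),\qquad k=1,\dots,N.\tag{4}$$

*Then $E(x^{N+1})=O((\gamma_N/N)^{2\beta})$ as $N\to\infty$.*

*Proof.* The indices $k_0<k_1<k_2$ below do not depend on $N$, and we take $N\ge2k_2$. We shall use the inequality $\lambda_k\ge\gamma_k/(2k)\ge\gamma_1/(2k)$, valid for $k\le N/2$.

Choose a positive integer $m$ with $(1+1/m)^2\le1+\kappa_0/(2K)$. Choose $k_0>m$ such that $C_0\sum_{k\ge k_0}(\gamma_k/k)^2\le R_0^2/2$, and such that $\gamma_k/k\le R_0$ and $\kappa_0\gamma_k\ge8$ for $k\ge k_0$.

By (2), the numbers $D_k$ are bounded uniformly in $N$. Since the harmonic series diverges, (2) also provides a $k_1$ such that $D_k\le R_0^2/2$ for some $k\in[k_0,k_1]$. From that index on, $D_k\le R_0^2$. Thus Lemma 2 applies for $k_1\le k\le N$.

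First we bound $w_k$. There is a $k_2$ such that

$$w_{k+1}\le K\lambda_k\tag{5}$$

for some $k\in[k_1,k_2)$, since otherwise Lemma 2(a) would make $w_k$ negative. For $2\le k\le N$,

$$\frac{\lambda_{k-1}}{\lambda_k}\le\Big(1+\frac1{k-1}\Big)\Big(1+\frac1{N+1-k}\Big)\le4.$$

If $m<k\le N+1-m$, the first inequality gives $K\lambda_{k-1}-\kappa_0\lambda_k/2\le K\lambda_k$. By Lemma 2(a), (5) therefore persists up to $k=N+1-m$. Each remaining iteration increases the constant in (5) by a factor of at most 4. Consequently,

$$\max\{w_k,w_{k+1}\}\le C\lambda_k\qquad(k_2\le k\le N).\tag{6}$$

Next we bound $\rho_k$. By (6) and Lemma 2(b), there is a $C_1$ such that $\rho_{k_2}\le C_1(\gamma_1/k_2)^\beta$ and

$$\rho_{k+1}\le\Big(1-\frac{\kappa_0\lambda_k}2\Big)\rho_k+\frac{\kappa_0\lambda_k}4\,C_1\Big(\frac{\gamma_N}k\Big)^\beta\qquad(k_2\le k\le N).$$

Let $N'=\lfloor N/2\rfloor$. We claim that $\rho_k\le C_1(\gamma_N/\min\{k,N'\})^\beta$ for $k_2\le k\le N+1$. For $k\ge N'$ the induction step is immediate. For $k<N'$ it follows from

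$$1-\kappa_0\lambda_k/4\le1-1/k\le(k/(k+1))^\beta.$$

Finally, $\lambda_N\le\gamma_N/N^2\le(\gamma_N/N)^2/\gamma_1$. The theorem follows from (6), the claim, and Fact 1. □

On a regular problem, the rule $\lambda_k=\gamma(1/k-1/(N+1))$ with a sufficiently large constant $\gamma$ thus has error $O(N^{-2})$. The choice $\gamma_k=(\ln(k+1))^\delta$, $\delta>0$, needs no knowledge of the problem and has error $O((\ln N)^{2\delta}N^{-2})$.

We now show that regularity is typical. We use the following result of Davis and Jiang (2022, Section 3). Let $f_0$ be locally Lipschitz and semialgebraic. For almost every $c$, each local minimizer $x^*$ of $f(x)=f_0(x)-c^Tx$ lies on a $C^4$ manifold $M$ on which $f$ is $C^4$, and the following hold near $x^*$:

(i) $f(x)-f(x^*)\ge\kappa\|x-x^*\|^2$;

(ii) the subgradients of $f$ at points outside $M$ are bounded away from zero;

(iii) $\|\Pi_p\xi-\nabla_Mf(p)\|\le C\|x-p\|$ for $p\in M$ and $\xi\in\partial f(x)$.

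Here $\nabla_Mf$ is the gradient of $f$ along $M$.

THEOREM 2. *Suppose that $U$, $a$, and $b$ are semialgebraic and that Condition A holds. For almost every $c\in R^n$, (SIP) either has no optimal solution or is regular.*

*Proof.* The function $r$ is semialgebraic. Take $c$ outside the exceptional sets of the functions $f_0=Lr$, $L=1,2,\dots$, and fix an integer $L>\tau\|c\|$. Since $c^Tx\le v^*+\tau\|c\|r(x)$, an optimal solution $x^*$ minimizes the convex function $f(x)=Lr(x)-c^Tx$. Let $M$ be as above.

Let $p\in M$ be near $x^*$, let $v$ be a small normal vector at $p$, and put $\xi=\nabla_Mf(p)+v$. We claim that $\xi\in\partial f(p)$. By smoothness, there is a $J>0$ such that

$$f(p')-f(p)-\xi^T(p'-p)+J\|p'-p\|^2>0$$

for all distinct $p,p'\in M$ near $x^*$ and all $\|v\|\le1$. Now let $p'$ minimize $f(x)-\xi^Tx+J\|x-p\|^2$ over $R^n$. This point depends continuously on $(p,\xi)$, equals $x^*$ at $(x^*,0)$, and satisfies $\xi-2J(p'-p)\in\partial f(p')$. By (ii), $p'\in M$ whenever $(p,\xi)$ is close to $(x^*,0)$. The displayed inequality then forces $p'=p$, which proves the claim.

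If $p\notin S$, every $a\in\partial r(p)$ has $\|a\|\ge r(p)/d(p)\ge1/\tau$. Every subgradient of $f$ at such a point has norm at least $L/\tau-\|c\|>0$. The claim with $v=0$ therefore shows that $M\subseteq S$ near $x^*$.

The claim with $p=P(x)$ and $v=\kappa(x-p)/\|x-p\|$ gives $f(x)\ge f(p)+\kappa w(x)$, which is (C1). Finally, (i) gives (C2), and (iii) gives (C3) with $\beta=1$ because $\nabla_Mf(p)=-\Pi_pc$. □

## 4. A Lower Bound for Arbitrary Steps

Fix $\beta\in(1/2,1]$ and let $\nu=2-1/\beta$ and $\eta=8^{-1/\nu}\le1/8$. In the variables $x=(s,y,t)$, consider

$$\begin{array}{lll}(\mathrm P_\beta)&\text{maximize}&s\\&\text{subject to}&s+\sigma(1+(u^-)^\nu)\,y+ut-u^2/2\le0\\&&\text{for all }\sigma\in\{-1,1\},\ u\in[-1,\eta/8].\end{array}$$

The data are semialgebraic when $\beta$ is rational. An index $(\sigma,u)$ is most violated exactly when $\sigma y=|y|$ and $u$ maximizes

$$\psi(u)=(u^-)^\nu|y|+ut-u^2/2.$$

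Thus $r=(s+f)^+$, where $f(y,t)=|y|+\max\psi\ge|y|+\kappa\min\{1,t^2\}$. The solution is $x^*=0$, and

$$E(x)\ge|s|,\qquad2E(x)\ge f(y,t)\ge|y|+\kappa\min\{1,t^2\}.\tag{7}$$

LEMMA 3. *$(\mathrm P_\beta)$ satisfies Conditions A and C($\beta$).*

*Proof.* Decreasing $s$ by $r(x)$ makes $x$ feasible, so Condition A holds. Let $M$ be the curve $(-t^2/2,0,t)$, with $|t|$ small. (C2) is clear, and Fact 2 with the functions $s\pm y+t^2/2$ gives (C1).

Near $0$, a maximizer $u$ satisfies $\psi(u)\ge\psi(t)$. Hence $(u-t)^2/2\le|y|\,|u-t|^\nu$, which gives $|u-t|\le(2|y|)^\beta$. Let $P(x)=(-\bar t^2/2,0,\bar t)$. The inner product of the corresponding constraint normal with the tangent $(-\bar t,0,1)$ is $u-\bar t$. This is $O(w(x)^\beta)$, since $|y|$ and $|t-\bar t|$ are at most $w(x)$. As $\partial r(x)$ lies in the convex hull of $0$ and these normals, (C3) follows. □

We now allow any $\mu_k\ge0$ in Step 2. This includes under- and over-relaxed projections. Denote the next iterate by a prime. An exact iteration has the form

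$$|y'|=\big||y|-\ell\big|,\qquad t'=t-q\ell,\qquad q=\frac{u}{1+(u^-)^\nu},\tag{8}$$

where $u$ maximizes $\psi$ and $\ell=\mu(1+(u^-)^\nu)\ge0$. Define

$$\Psi(x)=t+\phi(y),\qquad\phi(y)=\frac\eta2\int_0^{|y|}\min\{\xi,1\}^\beta\,d\xi.$$

The function $\phi$ is even, convex, and differentiable.

LEMMA 4. *There is a $C$ such that, if $\Psi=\Psi(x)>0$, then for every $\ell\ge0$,*

$$\Psi(x')\ge\max\{\Psi/3,\ \Psi-C\Psi^{1+1/\beta}\}.$$

*Proof.* Let $Y=|y|$, $m=\min\{Y,1\}^\beta$, and $R=\max\{Y,Y^\beta\}$. Then $m\le R$, $Ym^\nu=Rm$, and $\phi'(Y)=\eta m/2$. By (8), $\Psi(x')=t-q\ell+\phi(Y-\ell)$.

Suppose first that $t\le\eta R$. Then $Y>0$, because $\Psi>0$. For $v\in[-\eta m,\eta/8]$ we have $\eta Rv-v^2/2\le\eta Rm$. This follows from $v\le m$ if $Y\ge1$, and from $R=m$ if $Y\le1$. Therefore

$$\begin{aligned}\psi(v)-\psi(-m)&\le(\eta^\nu-1)Rm+\eta R(v+m)-v^2/2+m^2/2\\&\le(1/8-1+2\eta+1/2)Rm<0.\end{aligned}$$

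Hence $u<-\eta m$ and $q\le-\eta m/2=-\phi'(Y)$. By convexity of $\phi$, we get $\Psi(x')\ge\Psi$.

Suppose next that $t>\eta R$. A positive maximizer of $\psi$ must equal $\bar u=\min\{t,\eta/8\}$, so $q\le\bar u$. Let $Y_0=(2\bar u/\eta)^{1/\beta}\le1/4$. Then $\phi'(-Y_0)=-\bar u$, and thus $\phi(\xi)\ge-\bar u(\xi+Y_0)$ for all $\xi$. It follows that

$$\Psi(x')\ge t-\bar u(Y+Y_0).$$

We have $Y\le\min\{t/\eta,(t/\eta)^{1/\beta}\}$ and $Y_0\le\min\{2t/\eta,(2t/\eta)^{1/\beta}\}$. Consequently,

$$\bar u(Y+Y_0)\le\min\{3t/8,\ Ct^{1+1/\beta}\},\qquad0\le\Psi-t\le\min\{t/2,\ Ct^{1+1/\beta}\}.$$

Both asserted bounds follow. □

THEOREM 3. *Start the exact method on $(\mathrm P_\beta)$ at any point with $t>0$. There is a $\kappa>0$, depending only on $\beta$ and $x^1$, such that for all choices of $\lambda_k\ge0$ and $\mu_k\ge0$,*

$$E(x^k)\ge\kappa k^{-2\beta}\qquad\text{for all }k\ge1.$$

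*Proof.* Let $\Psi_k=\Psi(x^k)$. Since $\Psi_1>0$, Lemma 4 gives $\Psi_{k+1}\ge(1-\chi_k)\Psi_k>0$, where $\chi_k=\min\{2/3,C\Psi_k^{1/\beta}\}$. On $[0,2/3]$ we have $(1-\chi)^{-1/\beta}\le1+C\chi$. Hence

$$\Psi_{k+1}^{-1/\beta}\le\Psi_k^{-1/\beta}+C,$$

and so $\Psi_k\ge\kappa k^{-\beta}$. Since $\Psi\le|t|+|y|$, the theorem follows from (7). □

Thus the exponent in Theorem 1 is best possible for every $\beta\in(1/2,1]$. The lower bound holds for every run on one fixed problem, so it covers adaptive and randomized step rules and the best iterate of a run. Letting $\beta$ approach $1/2$ shows that Condition A, (C1), and (C2) alone guarantee no rate $O(N^{-1-\delta})$ with $\delta>0$.

## 5. The Educational Testing Problem

We now find the same obstruction in the application considered by Hu (1996):

$$\begin{array}{lll}\text{(ETP)}&\text{maximize}&e^Tx\\&\text{subject to}&(u_1^2,\dots,u_n^2)x\le u^TAu\quad\text{for all }\|u\|=1,\\&&x_i\ge0\quad\text{for }i=1,\dots,n.\end{array}$$

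Here $e=(1,\dots,1)^T$, $A$ is symmetric positive definite, and $n\ge3$. Let $D(x)$ be the diagonal matrix with diagonal $x$, let $g(x)$ be the largest eigenvalue of $D(x)-A$, and let $e_n$ be the last coordinate vector.

Condition A holds. Indeed, $S$ is bounded, and a small positive multiple $\bar x$ of $e$ satisfies every constraint with some common slack $\delta>0$. The point $y=(\delta x+r(x)\bar x)/(\delta+r(x))$ is feasible, and $\|x-y\|=r(x)\|y-\bar x\|/\delta$.

Let $\mathcal H_n$ be the set of matrices $A=D(x^*)+Z$ such that

- $x_i^*>0$ for $i<n$, and $x_n^*=0$;
- $Z$ is positive semidefinite of rank $n-1$;
- a unit null vector $u^*$ of $Z$ satisfies $0<|u_1^*|=\dots=|u_{n-1}^*|<|u_n^*|$.

These matrices are positive definite. The conditions say that the active eigenvalue is simple, that only the last bound is active, and that both multipliers are positive. (No bound is active at the solution of Hu's test problem.)

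Fix $A\in\mathcal H_n$. Near $x^*$, the function $g$ is analytic and $r=\max\{0,g,-x_n\}$. The standard formulas for a simple eigenvalue give

$$\nabla g(x)=(u_1^2,\dots,u_n^2)^T,\qquad Q:=\nabla^2g(x^*)=2D(u^*)Z^\dagger D(u^*),$$

where $u$ is a unit eigenvector for $g(x)$ and $Z^\dagger$ is the pseudoinverse. The null space of $Q$ is spanned by $e$.

The vector $e$ is a positive combination of $\nabla g(x^*)$ and $-e_n$. Hence $x^*$ is optimal, and Fact 2 gives (C1) for $M=\{g=x_n=0\}$. The tangent space of $M$ at $x^*$ is

$$T=\{t:t_n=0,\ e^Tt=0\}.$$

Since $Q$ is positive definite on $T$, expanding the equation $g=0$ on $M$ gives (C2). (C3) holds with $\beta=1$ because $\nabla g$ is locally Lipschitz. Thus (ETP) is regular.

Let $\Pi$ be the orthogonal projection on $T$. Put $H=\Pi Q|_T$ and $q=\Pi Qe_n$, and let $h>0$ be the least eigenvalue of $H$.

CONDITION D. The vector $q$ is not orthogonal to the eigenspace of $H$ for $h$.

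LEMMA 5. *$\mathcal H_n$ is a nonempty open set of symmetric matrices, and almost every matrix in it satisfies Condition D.*

*Proof.* The admissible pairs $(x^*,Z)$ form a nonempty manifold. There are $n-1$ parameters for $x^*$, one for $u^*$, and $n(n-1)/2$ for $Z$ given $u^*$, so its dimension is $n(n+1)/2$. The smooth map $(x^*,Z)\mapsto A$ is injective, because the optimal solution is unique. Its image is open by invariance of domain, and it maps null sets to null sets.

For fixed $u^*$, the map $Z\mapsto Q$ is a diffeomorphism onto the positive semidefinite matrices whose null space is spanned by $e$. On that set, $(H,q,Q_{nn})$ are linear coordinates. For each $H$, the vectors $q$ violating Condition D lie in a proper subspace of $T$. Fubini's theorem completes the proof. □

Assume Condition D from now on. Put

$$t(x)=\Pi(x-x^*),\qquad\omega(x)=g(x)-x_n,\qquad\sigma(x)=g(x)-x_n/n.$$

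Since $g(x+\lambda e)=g(x)+\lambda$, the functions $t$, $\omega$, and $\nabla g$ are unchanged by a step along $e$. Write $x-x^*=se+t+\zeta e_n$. Then

$$\omega=-(1-u_n^{*2})\zeta+O(\|t\|^2+\zeta^2),\qquad\Pi\nabla g(x)=Ht+\zeta q+O(\|t\|^2+\zeta^2).$$

Eliminating $\zeta$ gives

$$\Pi\nabla g(x)=Ht-\frac{\omega\,q}{1-u_n^{*2}}+O(\|t\|^2+\omega^2).\tag{9}$$

Choose a unit vector $t_0\in T$ with $Ht_0=ht_0$ and $B:=t_0^Tq/(1-u_n^{*2})>0$. Let

$$W=\{x:g(x)\ge0,\ x_n\le0\}.$$

On $W$ we have $0\le\sigma\le\omega$. By (9), there is a $C_2>0$ such that, for $x\in W$ near $x^*$ and $a=\nabla g(x)$,

$$\begin{aligned}t_0^T\Pi a&\le h\,t_0^Tt-B\omega+C_2(\|t\|^2+\omega^2),\\t^T\Pi a&\ge h\|t\|^2-C_2\|t\|(\omega+\|t\|^2).\end{aligned}\tag{10}$$

With $J=2C_2/h$, define

$$\Phi_0=t_0^Tt-J\|t\|^2,\qquad\Phi=\Phi_0+B\sigma^2/4.$$

For $x$ near $x^*$ and small $\lambda$, let $z=x+\lambda e$ and $a=\nabla g(x)=\nabla g(z)$. An exact iteration is of one of three kinds:

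(0) $z$ is feasible, and $x'=z$;

(I) $g(z)>0$ and $g(z)\ge-z_n$, and $x'=z-ma$ with $m=g(z)/\|a\|^2$;

(II) $-z_n>0$ and $-z_n\ge g(z)$, and $x'=z-z_ne_n$.

We put $m=0$ for kinds (0) and (II). The entries of $a$ are positive and sum to 1, and $a_n$ is strictly the largest. Hence there is a $\kappa_2\in(0,1)$ such that, near $x^*$,

$$a_n\ge1/n,\qquad1/n\le\|a\|^2\le1,\qquad a_n-\|a\|^2=\sum_ia_i(a_n-a_i)\ge\kappa_2.\tag{11}$$

LEMMA 6. *There are a closed ball $V$ about $x^*$ and constants $\bar\lambda,\kappa_3>0$ such that the following hold for the exact method with steps in $[0,\bar\lambda]$.*

*(a) If $x\in V\cap W$, then $x'\in V\cap W$, $r(x')\ge\kappa_2\lambda$, $hm\le1/2$, and*

$$\Phi(x')\ge(1-hm)\Phi(x)+\kappa_3m^2.\tag{12}$$

*(b) For every bounded set $X$ there is a $\Lambda_0$ such that $x^k\in V\cap W$ whenever $x^1\in X$ and $\sum_{i<k}\lambda_i\ge\Lambda_0$.*

*Proof.* Let the radius $R\le1$ of $V$ be small. Then take a small $\bar\lambda\le\min\{1/(2\kappa_1),\kappa_1R^2/C_0\}$. By (2), the iterates cannot leave $V$, and outside $V$ we have

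$$D_{k+1}\le D_k-\kappa_1R^2\lambda_k.\tag{13}$$

Since $m\le n(R+\bar\lambda)$ in $V$, we may assume that $hm\le1/2$.

(a) As $g(z)\ge\lambda$, an iteration of kind (0) has $\lambda=0$ and $x'=x$. For kind (II), $x_n'=0$ and $t$ is unchanged. By convexity and (11),

$$\sigma(x')=g(x')\ge g(z)-z_n/n\ge\max\{\lambda,\sigma(x)\}.$$

This proves (a) for these two kinds.

For kind (I), convexity gives $g(x')\ge g(z)-m\|a\|^2=0$. Since $\lambda\le g(z)=m\|a\|^2\le m$, (11) gives

$$x_n'=x_n+\lambda-ma_n\le x_n-\kappa_2m\le x_n-\kappa_2\lambda.\tag{14}$$

Thus $x'\in W$, $r(x')\ge\kappa_2\lambda$, and $\sigma(x')\ge\kappa_2m/n$. Because the chosen constraint is most violated,

$$\omega=g(z)-z_n\le2g(z)\le2m,$$

and so $\sigma^2\le2m\omega$. Now $t(x')=t-m\Pi a$, and (10) yields

$$\begin{aligned}\Phi_0(x')-(1-hm)\Phi_0(x)\ge{}&m(Jh-C_2-2JC_2\|t\|)\|t\|^2\\&+m(B-C_2\omega-2JC_2\|t\|)\omega-Jm^2\|\Pi a\|^2.\end{aligned}$$

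For small $R$, the first term on the right is nonnegative, and the second is at least $Bm\omega/2\ge B\sigma^2/4$. Adding $B\sigma(x')^2/4$, we obtain

$$\Phi(x')\ge(1-hm)\Phi(x)+\Big(\frac{B\kappa_2^2}{4n^2}-J\|\Pi a\|^2\Big)m^2.$$

Since $\|\Pi a\|=O(R)$, this proves (12).

(b) By (13), the iterates enter $V$ after a bounded total step length. In $V$, every iteration satisfies $g(x')\ge\min\{0,g(x)+\lambda\}$. Hence $g$ becomes nonnegative after a further bounded total step length, and it stays so. The derivation of (14) used $g(x)\ge0$ but not $x_n\le0$. From then on, therefore, every iteration satisfies $x_n'\le\max\{0,x_n-\kappa_2\lambda\}$. This proves (b). □

THEOREM 4. *Let $A\in\mathcal H_n$ satisfy Condition D, as almost every $A\in\mathcal H_n$ does. Apply the exact method to (ETP), and let $\bar\lambda$ be as in Lemma 6.*

*(a) There is an open set $\Omega$, with $x^*$ in its closure, such that for each $x^1\in\Omega$ there is a $\kappa>0$ with*

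$$E(x^{N+1})\ge\kappa N^{-2}\tag{15}$$

*for all $N\ge1$ and all $\lambda_1,\dots,\lambda_N\in[0,\bar\lambda]$.*

*(b) For every bounded set $X$ there are $\kappa>0$ and $N_0$ such that (15) holds whenever $x^1\in X$, $N\ge N_0$, the steps lie in $[0,\bar\lambda]$, and $\sum_{k\le N}\lambda_k\ge(2/h)\ln N$.*

*(c) If $\lambda_k\to0$ and $\sum\lambda_k=\infty$, then from every starting point $r(x^{k+1})\ge\kappa_2\lambda_k$ for all large $k$. In particular, under Condition B, $E(x^{k+1})\ge\kappa_2\lambda_1/k$ for all large $k$.*

*Proof.* Suppose that $x^j\in V\cap W$, where $j\le N$. Put $\pi_k=\prod_{i=k}^N(1-hm_i)\in(0,1]$ and $\pi_{N+1}=1$. Then $h\sum_{k=j}^Nm_k\pi_{k+1}=1-\pi_j$. By (12) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\Phi(x^{N+1})&\ge\pi_j\Phi(x^j)+\kappa_3\sum_{k=j}^Nm_k^2\pi_{k+1}\\&\ge\pi_j\Phi(x^j)+\frac{\kappa_3(1-\pi_j)^2}{h^2N}.\end{aligned}\tag{16}$$

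On $V$ we have $|\Phi(x)|\le C\|x-x^*\|$. By (1), the bound (15) therefore follows once we know that $\Phi(x^{N+1})\ge\kappa/N$.

For (a), let $\Omega$ consist of the interior points of $V$ at which $g>0$, $x_n<0$, and $\Phi>0$. The functions $(t,g,x_n)$ are local coordinates at $x^*$, and $\Phi>0$ when $t=0$, $g>0$, and $x_n<0$. Thus $x^*$ lies in the closure of $\Omega$. For $x^1\in\Omega$, (16) gives

$$\Phi(x^{N+1})\ge\min\{\Phi(x^1)/2,\ \kappa_3/(4h^2N)\}.$$

For (b), let $j$ be the first index with $\sum_{i<j}\lambda_i\ge\Lambda_0$. For large $N$ we have $j\le N$. For $k\ge j$, the first coordinate of the iterate changes by at least $\lambda_k-m_k$ and stays in an interval of length $2R$. Hence

$$\sum_{k=j}^Nm_k\ge\sum_{k=1}^N\lambda_k-\Lambda_0-\bar\lambda-2R.$$

It follows that $\pi_j\le\exp(-h\sum_{k=j}^Nm_k)\le CN^{-2}$. Now (16) gives $\Phi(x^{N+1})\ge\kappa/N$ for large $N$.

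For (c), apply Lemma 6 from an index after which all steps are at most $\bar\lambda$. □

For the problems of Theorem 4, the tapered rule (4) with a sufficiently large constant $\gamma_k=\gamma$ has error of exact order $N^{-2}$ from every starting point. The upper bound is Theorem 1. For the lower bound, discard a fixed number of initial iterations so that the remaining steps are at most $\bar\lambda$. The iterates are bounded uniformly in $N$ by (2), and the remaining steps sum to $\gamma\ln N+O(1)$, so Theorem 4(b) applies.

We end with a small instance. Let

$$A=\begin{pmatrix}4&0&1\\0&7&2\\1&2&1\end{pmatrix},\qquad x^*=(1,1,0)^T,\qquad u^*=(1,1,-3)^T/\sqrt{11}.$$

Then $Z=A-D(x^*)$ is positive semidefinite of rank 2 and $Zu^*=0$, so $A\in\mathcal H_3$. The space $T$ is spanned by $t=(1,-1,0)^T$. From $Z(1/3,-1/6,0)^T=t$ we find $e_3^TZ^\dagger t=1/22$. Hence $q\ne0$, Condition D holds, and Theorem 4 applies.
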